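# Resilient Leader-Follower Consensus over Noisy Links in Strongly Robust Time-Varying Graphs: An Asymptotic Rate Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Followers in a sufficiently robust time-varying graph are known to converge to their leaders' reference despite Byzantine agents, provided that states are received without error. This paper removes that proviso. Agents transmit only their scalar states, and every link adds independent zero-mean noise with variance at most $\sigma^2$ and bounded third moment. The reference is eventually constant. The graph sequence is fixed in advance and is strongly $(T,t_0,r)$-robust with respect to the leaders, with $r\ge 2F+1$. Each normal follower hears at most $F$ Byzantine agents per window of $T+1$ steps. Let
$$\rho(t)=\sigma\sqrt{\frac{2(T+1)\ln\ln t}{(r-F)\,t}}.$$
We give an algorithm under which, almost surely, every normal follower's estimate of the reference has error at most $(1+o(1))\rho(t)$, and its state has error at most $(3+o(1))\rho(t)$. The algorithm uses a common clock, public random signs, and the values of $F,T,r,\sigma$. No algorithm improves the constant $1$ over this class of networks, even if the Byzantine agents are known. The result is asymptotic and the algorithm is not practical. For sub-Gaussian noise, a simple second algorithm gives finite-time bounds that are polynomial in a known bound on the network size.

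## I. Introduction

A network of autonomous agents must cope with two kinds of bad data: false values sent by compromised agents, and ordinary measurement error. The first kind is the subject of *resilient consensus*. Mean-Subsequence-Reduced (MSR) algorithms such as W-MSR [2] and its sliding-window version SW-MSR [3] discard extreme values, and they reach agreement when the graph is sufficiently robust.

In the *leader-follower* problem, the agreed value must be a reference held by a set of leaders. Usevitch and Panagou [1, Theorem 1] showed that SW-MSR tracks a constant reference exponentially fast in strongly $(T,t_0,2F+1)$-robust graphs. Yuan and Ishii [5] later found a necessary and sufficient graph condition for an MSR algorithm with multi-hop relays. Lee and Panagou [6] gave conditions under which individual followers converge when the whole network is not robust. Moving references are treated in [7], [8].

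The convergence theorems of [1], [5], [6] assume that the state of a normal agent is received exactly, and this assumption matters. Already with one leader and one follower, SW-MSR passes at least a fixed fraction of each noise sample into the state, so persistent noise prevents convergence. Averaging after the filter leaves a bias that adversaries can exploit. For example, the median of two independent Gaussian readings of variance $\sigma^2$ and one arbitrarily large false value has bias $\sigma/\sqrt\pi$.

Without adversaries, link noise is usually handled by decreasing gains [10], and convergence rates are given in [11], [12]. With adversaries, *leaderless* consensus has been studied under link failures and channel noise [13] and under decaying privacy noise [14]. Rates for linear estimation from adversarial measurements appear in [15]. The result closest in spirit to ours is that of Ling and Scarlett [16]. For a fixed, known graph of pairwise reversible channels with no adversaries, they show that the best error exponent for relaying one bit equals a minimum cut. We know of no earlier work that determines the optimal almost sure rate of resilient leader-follower consensus over noisy links.

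We consider an eventually constant reference, independent noise with bounded third moments, and a predetermined strongly $(T,t_0,r)$-robust graph sequence with $r\ge2F+1$. Adversaries are $F$-local in each window. The contributions are as follows:

- We give an algorithm whose estimates and states have almost sure asymptotic errors at most $\rho(t)$ and $3\rho(t)$, respectively (Theorem 1). It needs a common clock, public random signs, and the values of $F,T,r,\sigma$. The constants do not depend on the number of agents, their distance from the leaders, or the switching pattern. The time needed to approach these bounds does depend on the network and is extremely large.
- For all such $F,T,r$ we give a network with Gaussian noise in which no algorithm has asymptotic error below $\rho(t)$ (Theorem 2). Thus the worst-case constant is determined exactly for estimates, and within a factor of three for states.
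- We give a simple deterministic algorithm with explicit finite-time bounds for sub-Gaussian noise, assuming a known bound on the number of agents (Theorem 3). Without noise it tracks the reference exactly after finitely many steps.

Section II fixes notation and Section III states the problem. Section IV proves the main theorem. Section V proves the lower bound and discusses what adversaries can achieve. Section VI gives an example and Section VII concludes. The finite-time result is in the Appendix.

## II. Notation

We largely follow [1]. A time-varying digraph without self-loops is written $\mathcal D[t]=(\mathcal V,\mathcal E[t])$, with $\mathcal V=\{1,\dots,n\}$. An edge $(j,i)\in\mathcal E[t]$ means that $i$ hears $j$ at time $t$. The initial time is $t_0=0$.

For integers $T,m\ge0$, *window* $m$ consists of the times $m(T+1),\dots,m(T+1)+T$. The set of agents that $i$ hears at least once in window $m$ is $\mathcal V_i(m)$.

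For a finite real vector $y$, we write $\|y\|$ for its Euclidean norm and $\bar y$ for the mean of its entries. We put $y^\circ=y-\bar y\mathbf 1$. The distance from $\theta\in\mathbb R$ to $Q\subseteq\mathbb R$ is $\operatorname{dist}(\theta,Q)$.

## III. Problem Formulation

The agents are partitioned into leaders $\mathcal L$ and followers $S_f$. Agent $i$ has a state $x_i[t]\in\mathbb R$. A fixed, unknown set $\mathcal A\subset\mathcal V$ of *misbehaving* agents may contain both leaders and followers. These agents are Byzantine: they may deliver arbitrary real values, and different values to different receivers. The *normal* agents are $\mathcal N=\mathcal V\setminus\mathcal A$. We write $\mathcal L^{\mathcal N}=\mathcal L\cap\mathcal N$ and $S_f^{\mathcal N}=S_f\cap\mathcal N$.

Normal agents transmit their states and nothing else. If $j\in\mathcal N$ and $(j,i)\in\mathcal E[t]$, then $i$ receives
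$$x_j^i[t]=x_j[t]+w_{ij}[t].\tag{1}$$
A normal follower chooses $x_i[t+1]$ from what it has received up to time $t$. It may also keep an internal estimate $z_i[t]$ of the reference. It knows the time, its own label, the label of each sender, and the parameters $F,T,r,\sigma$ below. It does not know $n$, $\mathcal L$, $\mathcal A$, or the edges into other agents.

**Assumption 1.** There are $x^*\in\mathbb R$ and $t_1$, both unknown to the followers, such that $x_l[t]=x^*$ for all $l\in\mathcal L^{\mathcal N}$ and $t\ge t_1$.

**Assumption 2.** The variables $w_{ij}[t]$ are independent and have mean zero. They satisfy $\mathbb E\,w_{ij}[t]^2\le\sigma^2$ and $\mathbb E|w_{ij}[t]|^3\le\mu$, where $\sigma>0$ and $\mu<\infty$.

**Problem 1.** Make $\max_{i\in S_f^{\mathcal N}}|x_i[t]-x^*|$ tend to zero almost surely, and as fast as possible, for every behavior of the agents in $\mathcal A$.

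### A. Review of Resilient Consensus Concepts

**Definition 1 ([4]).** A digraph is *strongly $r$-robust with respect to* $\mathcal L$ if every nonempty $C\subseteq\mathcal V\setminus\mathcal L$ contains an agent with at least $r$ in-neighbors outside $C$.

**Definition 2 ([1]).** $\mathcal D[t]$ is *strongly $(T,t_0,r)$-robust with respect to* $\mathcal L$ if $\bigcup_{\tau=0}^T\mathcal D[t-\tau]$ is strongly $r$-robust with respect to $\mathcal L$ for every $t\ge t_0+T$.

**Assumption 3.** The sequence $\mathcal D[t]$ is deterministic and strongly $(T,0,r)$-robust with respect to $\mathcal L$, with $r\ge 2F+1$. Moreover,
$$|\mathcal V_i(m)\cap\mathcal A|\le F\qquad\text{for all } i\in S_f^{\mathcal N},\ m\ge 0.\tag{2}$$

Put $\kappa=r-F\ge F+1$. By Assumption 3, for every window $m$ and every nonempty $C\subseteq S_f^{\mathcal N}$,
$$|(\mathcal V_i(m)\cap\mathcal N)\setminus C|\ge\kappa\qquad\text{for some } i\in C.\tag{3}$$

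**Remark 1.** The definition of an $F$-local set in [1] counts misbehaving in-neighbors one time step at a time, but the filtering argument there needs the bound over a window. The stepwise bound is insufficient for any algorithm, even without noise. Take $F=1$ and $T=3$, and let one follower hear four leaders in turn, one per step. If two leaders report $0$ and two report $1$, either pair could be misbehaving.

**Remark 2.** Our upper bounds use robustness only through (3), with $\kappa\ge F+1$. For $\kappa=F+1$, this is a windowed form of the conditions that are tight for certified propagation [9] and for one-hop MSR [5].

### B. Probabilistic Tools

We use four standard facts [23], [24], [25].

- **(P1)** (Hoeffding) A sum of $N$ independent uniform signs exceeds $\lambda N$ in absolute value with probability at most $2\exp(-\lambda^2N/2)$.
- **(P2)** (Berry–Esseen) Let $X_a$ be finitely many independent centered variables with total variance $s^2>0$. The distribution function of $s^{-1}\sum X_a$ differs from the standard normal one by at most $C_0s^{-3}\sum\mathbb E|X_a|^3$, where $C_0$ is an absolute constant.
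- **(P3)** For $0<\lambda<1$, a Euclidean space of dimension $D\ge1$ contains a set of at most $(3/\lambda)^D$ unit vectors $f$ such that $\max_f\langle f,y\rangle\ge(1-\lambda)\|y\|$ for every $y$.
- **(P4)** (Lévy) Let $(\mathcal F_k)$ be a filtration and let $B_k\in\mathcal F_{k+1}$. If $\sum_k\mathbb P(B_k\mid\mathcal F_k)=\infty$ almost surely, then almost surely infinitely many $B_k$ occur.

## IV. Resilient Leader-Follower Consensus over Noisy Links

Each follower will oscillate slightly around its estimate, and the oscillation will encode a quantized account of what it has heard. The amplitude is only about $2\rho(t)$, so decoding errors cannot be ruled out. We instead show that the errors on all links together fit within one budget, which to first order is the budget of a single link. A follower keeps every reference value that can explain its observations within this budget. A cut argument then shows that these values lie close together.

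Several ingredients are classical. Forwarding whole histories and comparing indistinguishable executions is standard in distributed computing [21], and coding against a network-wide error budget is studied in [17]. Sending a number modulo a lattice comes from coding with side information [20]. Keeping the first unrefuted hypothesis in a list is Gold's identification by enumeration [18]. Cover [19] used iterated-logarithm thresholds in a similar way.

### A. Schedule and Records

Define
$$\delta(m)=\sigma\sqrt{\frac{2\ln\ln m}{\kappa m}},\qquad \delta_k=\delta(2^k).$$
For $m\ge16$, the function $\delta$ is decreasing and $\delta(m)\le\sqrt2\,\delta(2m)$. Also $\delta(m)/\delta(2m)\to\sqrt2$ and $\delta(t/(T+1))/\rho(t)\to1$.

The schedule uses a slowly growing sequence $\nu_7\le\nu_8\le\cdots$ of powers of two, which is chosen below.

- *Epoch* $e\ge7$ consists of the windows $2^e\le m<2^{e+1}$. It is divided into $\nu_e$ *blocks* of equal length.
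- Block $b$ has first window $m_b$, length $M_b$ windows, and *amplitude* $a_b=2\delta(m_b)$.
- *Session* $k\ge8$ consists of the epochs $k-\nu_k,\dots,k$. Sessions overlap.
- The *checkpoints* of a session are the numbers $m_b+M_b$, where $b$ ranges over its blocks.

The *cells* of session $k$ are the nonempty level sets of the map
$$y\mapsto\big(\lfloor\nu_ky\rfloor\bmod\nu_k^2,\ \lfloor\nu_ky/\delta_k\rfloor\bmod\nu_k^2\big).$$
There are at most $\nu_k^4$ cells. The difference of two points of one cell is within $1/\nu_k$ of $\nu_k\mathbb Z$ and within $\delta_k/\nu_k$ of $\nu_k\delta_k\mathbb Z$. Hence every cell $Q$ satisfies
$$\operatorname{dist}(\theta,Q)+\operatorname{dist}(\tilde\theta,Q)\ge d_k(\theta-\tilde\theta)\qquad(\theta,\tilde\theta\in\mathbb R),\tag{4}$$
where
$$d_k(\xi)=\max\Big\{0,\ \operatorname{dist}(\xi,\nu_k\mathbb Z)-\frac1{\nu_k},\ \operatorname{dist}(\xi,\nu_k\delta_k\mathbb Z)-\frac{\delta_k}{\nu_k}\Big\}.$$

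**Definition 3.** A *record* of session $k$ is a list of entries, one for each block in an initial segment of the session. An *entry* for block $b$ is defined recursively. It consists of:

1. a family $\mathcal P$ of subsets of $\{1,\dots,\nu_k\}$;
2. for each $j\le\nu_k$, a number $p_j\in\{0,1/\nu_k,\dots,1\}$;
3. for each $j$ with $p_j>0$, a cell $Q_j$ and a symbol $\hat v_j$, which is either $\bot$ or a record for the blocks of the session that precede $b$.

The symbol $\bot$ means "no oscillation" and is distinct from the empty record. A *message* for block $b$ is a tuple with one component for each session containing $b$, namely a record for the blocks of that session that precede $b$. The set of messages for $b$ is $U_b$.

We now choose $\nu_k$. Suppose a session has parameter $\nu$ and there are $R$ possible records before some block. Then there are at most $2^{2^\nu}\big((\nu+1)\nu^4(R+1)\big)^\nu$ possible entries for that block. The session has at most $\nu(\nu+1)$ blocks. Iterating from $R=1$ therefore bounds the number of records of each length by an increasing function $R(\nu)$ of $\nu$ alone. Put
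$$G(\nu)=\nu(\nu+1)\big(R(\nu)^{\nu+1}+1\big).$$
Let $\nu_k$ be the largest power of two with $G(\nu_k)\le\sqrt{\ln(k/2)}$, or $1$ if there is none.

Then $\nu_k\to\infty$ and $\nu_k\le\sqrt{\ln k}$. For $k\ge8$ we have $k-\nu_k\ge\max\{7,k/2\}$. Consequently a block of session $k$ belongs only to sessions of index at most $2k$, and to at most $\nu_{2k}+1$ of them. For all large $k$, the blocks of session $k$ therefore satisfy
$$\sum_b(|U_b|+1)\le G(\nu_{2k})\le\sqrt{\ln k},\qquad \nu_k2^{k/3}\le M_b\le\frac{2^k}{\nu_{\lceil k/2\rceil}}.\tag{5}$$

For each block $b$, message $u\in U_b$ and window $m$ of $b$, let $s_u(m)\in\{-1,1\}$ be a uniform random sign. These signs are independent of each other and of the noise. They form a public table, which the misbehaving agents may also read. Put $s_\bot(m)=0$.

### B. Explanations

**Definition 4.** A *role assignment* $H=(A,L,S)$ is a partition of a set $\{1,\dots,n_H\}$ into three possibly empty parts. The parts stand for the misbehaving agents, the normal leaders and the normal followers. The true assignment is $H^*=(\mathcal A,\mathcal L^{\mathcal N},S_f^{\mathcal N})$.

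For two symbols, each of which is a record, a message or $\bot$, put
$$\gamma(v,v')=\begin{cases}0&\text{if }v=v',\\ 1/4&\text{if exactly one of them is }\bot,\\ 1/2&\text{otherwise.}\end{cases}$$
The *budget* of session $k$ is
$$E_k=2\sigma^2\big(\ln k+3(\ln k)^{3/4}\big).$$

**Definition 5.** Let $m$ be a checkpoint of session $k$, let $H=(A,L,S)$ have $n_H\le\nu_k$, and let $\theta\in\mathbb R$. Assign to each $i\in S$ a record for the blocks of the session before $m$. Write the components of its entry for block $b$ as $\mathcal P_{ib},p_{ijb},Q_{ijb},\hat v_{ijb}$. For $j\in S$, let $v_{jb}$ be the part of the record of $j$ that precedes $b$. When $p_{ijb}>0$, define the cost
$$c_{ijb}=\begin{cases}a_b^2\,\gamma(v_{jb},\hat v_{ijb})&\text{if }j\in S,\\ a_b^2\,\gamma(\bot,\hat v_{ijb})+\operatorname{dist}(\theta,Q_{ijb})^2&\text{if }j\in L.\end{cases}$$
When $p_{ijb}=0$, put $c_{ijb}=0$. The records form an *$(H,\theta)$-explanation at $(k,m)$* if the following hold.

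- **(E1)** For all $b$ and $i\in S$, we have $p_{ijb}=0$ for $j>n_H$, and $|P\cap A|\le F$ for every $P\in\mathcal P_{ib}$.
- **(E2)** For all $b$ and all nonempty $C\subseteq S$,
$$\sum_{i\in C}\ \sum_{j\in(L\cup S)\setminus C}p_{ijb}\ge\kappa-\frac{n_H^2}{\nu_k}.$$
- **(E3)** The total cost is within the budget:
$$\sum_bM_b\sum_{i\in S}\ \sum_{j\in L\cup S}p_{ijb}\,c_{ijb}\le E_k.$$

Each follower keeps an actual record for every session, as specified in Algorithm 1 below. For $i\in S$, let $\Theta_i(H,k,m)$ be the set of $\theta$ for which some $(H,\theta)$-explanation at $(k,m)$ assigns to $i$ its actual record. This set depends only on data held by $i$. It is closed, because there are finitely many choices of records and the cost is continuous in $\theta$.

A *candidate* of follower $i$ is a pair $(H,h)$, where $i\in S$, $h\ge8$ is an integer, and $\nu_h\ge n_H$. Each follower arranges its candidates in a fixed sequence. Define
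$$K_i(H,h,m)=[-h,h]\cap\bigcap_{k\ge h}\ \bigcap_{m'\le m}\Theta_i(H,k,m'),\tag{6}$$
where $m'$ ranges over the checkpoints of session $k$. This set is compact and shrinks as $m$ grows. For fixed $m$ it equals $[-h,h]$ when $h$ is large enough, so some candidate always has a nonempty set.

---

**Algorithm 1** (follower $i$, block $b$)

Before window $2^7$ the follower keeps its initial state. After that it performs the following steps in each block.

1. Find the first candidate $(H,h)$ for which $K=K_i(H,h,m_b)$ is nonempty. Use the estimate $z_i[t]=(\min K+\max K)/2$ throughout the block.
2. Let $u\in U_b$ be the tuple of the follower's current records. At every time $t$ of each window $m$ of the block, set
$$x_i[t]=z_i[t]+a_bs_u(m).\tag{7}$$
3. At the end of the block, let $I_{ijb}$ be the set of its windows in which $j$ was heard. If this set is nonempty, let $y\in\mathbb R^{I_{ijb}}$ list the last value received from $j$ in each of these windows. Restrict the sign vectors to $I_{ijb}$, and choose $\hat u\in U_b\cup\{\bot\}$ to minimize $\|y^\circ-a_bs_{\hat u}^\circ\|$. Break ties by a fixed rule.
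4. For each session $k$ containing $b$, append an entry to the record of that session. Take
$$\mathcal P_{ib}=\big\{\mathcal V_i(m)\cap\{1,\dots,\nu_k\}:m\in b\big\},\qquad p_{ijb}=\frac1{\nu_k}\Big\lfloor\frac{\nu_k|I_{ijb}|}{M_b}\Big\rfloor\quad(j\le\nu_k).$$
If $p_{ijb}>0$, let $Q_{ijb}$ be the cell containing $\bar y$. Let $\hat v_{ijb}$ be the session-$k$ component of $\hat u$, or $\bot$ if $\hat u=\bot$.

---

### C. Convergence

In this subsection Assumptions 1–3 hold and all normal followers apply Algorithm 1. The first lemma shows that the true execution fits the budget. It is the only probabilistic step.

**Lemma 1.** *There is an event $\Omega_0$ of probability one, determined by the graph sequence, the signs and the noise, on which the following holds. For all large $k$ and every checkpoint $m$ of session $k$, the actual records form an $(H^*,x^*)$-explanation at $(k,m)$.*

*Proof.* Take $k$ so large that (5) holds, $\nu_k\ge n$, and the session begins after $t_1$. Then (E1) follows from (2). By (3), in each window at least $\kappa$ links enter $C$ from $\mathcal N\setminus C$. Rounding the link frequencies loses at most $n^2/\nu_k$ in total, which gives (E2).

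It remains to prove (E3). Costs are nonnegative, so it suffices to treat the last checkpoint. Put $\ell=\ln k$. Call a triple $(i,j,b)$ *active* if $i,j\in\mathcal V$, the block $b$ is in session $k$, and $|I_{ijb}|\ge M_b/\nu_k$. This property depends only on the graph sequence. By (5), an active triple has $|I_{ijb}|\ge2^{k/3}$.

*Step 1: the sign vectors are nearly orthogonal.* Consider the following property:
$$\text{on each active } I=I_{ijb},\text{ the vectors }\mathbf 1\text{ and }s_u\ (u\in U_b)\text{ have pairwise inner products of absolute value at most }|I|/k.\tag{8}$$
By (5), at most $n^2\ell$ inner products are involved. By (P1), property (8) fails with probability at most $2n^2\ell\exp(-2^{k/3}/(2k^2))$, which is summable in $k$. Hence almost every table satisfies (8) for all large $k$. Fix such a table.

For distinct $u,u'\in U_b$, property (8) gives $\|s_u^\circ-s_{u'}^\circ\|^2\ge|I|(2-2/k-4/k^2)$ and $\|s_u^\circ\|^2\ge|I|(1-1/k^2)$. Thus, for all $u,u'\in U_b\cup\{\bot\}$,
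$$\|s_u^\circ-s_{u'}^\circ\|^2\ge4\gamma(u,u')(1-2/k)|I|.\tag{9}$$

*Step 2: one bound for the noise on all links.* Form a vector $w$ with one coordinate for each active triple $(i,j,b)$ and each window in $I_{ijb}$. The coordinate is $w_{ij}[t]$, where $t$ is the last time of that window at which $i$ hears $j$. These coordinates are independent.

Let $W$ be the orthogonal direct sum, over the active triples, of the spaces spanned by $\mathbf 1$ and the $s_u$ on $I_{ijb}$. Let $\Pi$ be the orthogonal projection onto $W$. The space $W$ does not depend on the noise, and $\dim W\le n^2\sqrt\ell$ by (5).

Let $f\in W$ be a unit vector. On one triple, write $f$ as a combination of $\mathbf 1$ and the $s_u$ with coefficient vector $\alpha$. There are at most $\sqrt\ell$ of these vectors. By (8), their Gram matrix has least eigenvalue at least $|I|(1-\sqrt\ell/k)\ge|I|/2$. Therefore $\|\alpha\|^2\le2/|I|$. On this triple, for large $k$, every coordinate of $f$ has absolute value at most
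$$\|\alpha\|_1\le\big(2\sqrt\ell/|I|\big)^{1/2}\le2^{-k/7}.$$
So the absolute third moments of the terms of $\langle f,w\rangle$ sum to at most $\mu2^{-k/7}$.

Define $\tau>0$ by $\tau^2=2\sigma^2(\ell+2\ell^{3/4})$, and let $s^2\le\sigma^2$ be the variance of $\langle f,w\rangle$. If $s\le\sigma/k$, Chebyshev's inequality gives $\mathbb P(\langle f,w\rangle>\tau)\le k^{-2}$. If $s>\sigma/k$, then (P2) gives
$$\mathbb P(\langle f,w\rangle>\tau)\le\exp\Big(-\frac{\tau^2}{2\sigma^2}\Big)+\frac{C_0\mu k^3}{\sigma^3}2^{-k/7}.$$
For large $k$, both bounds are at most $2k^{-1}\exp(-2\ell^{3/4})$.

Apply (P3) to $W$ with $\lambda=1/\ell$. The resulting set has at most $(3\ell)^{n^2\sqrt\ell}=\exp(o(\ell^{3/4}))$ elements. A union bound gives, for large $k$,
$$\mathbb P\Big(\|\Pi w\|>\frac{\tau}{1-1/\ell}\Big)\le\frac1k\exp\big(-(\ln k)^{3/4}\big).$$
The right side is summable. So almost surely, for all large $k$,
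$$\|\Pi w\|^2\le\frac{\tau^2}{(1-1/\ell)^2}\le(1-2/k)E_k.\tag{10}$$
Let $\Omega_0$ be the event that (8) and (10) hold for all large $k$.

*Step 3: the noise pays for the costs.* Let $i\in S_f^{\mathcal N}$, $j\in\mathcal N$ and $p_{ijb}>0$. The triple is then active. Let $\omega$ be its part of $w$. By (1) and (7),
$$y=\zeta\mathbf 1+a_bs_u+\omega.$$
If $j$ is a follower, then $\zeta$ is its estimate and $u$ is its message. If $j$ is a leader, then $\zeta=x^*$ and $u=\bot$.

Put $g=a_b(s_{\hat u}^\circ-s_u^\circ)$. The choice of $\hat u$ gives $\|\omega^\circ-g\|\le\|\omega^\circ\|$, and hence $\langle\omega,g\rangle\ge\|g\|^2/2$. The vectors $g$ and $\mathbf 1$ are orthogonal, and both lie in this triple's summand of $W$. By Bessel's inequality and (9), the triple contributes to $\|\Pi w\|^2$ at least
$$|I|\bar\omega^2+\|g\|^2/4\ \ge\ (1-2/k)\,|I|\,\big(\bar\omega^2+a_b^2\gamma(u,\hat u)\big).$$
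Passing from messages to their session-$k$ components does not increase $\gamma$. If $j$ is a leader, then $x^*+\bar\omega\in Q_{ijb}$, so $\operatorname{dist}(x^*,Q_{ijb})\le|\bar\omega|$. Finally, $|I|\ge M_bp_{ijb}$. The contribution is therefore at least $(1-2/k)M_bp_{ijb}c_{ijb}$. Summing over the triples and using (10) proves (E3). ∎

The next lemma shows that two explanations which one follower cannot distinguish must pay for their differences along a cut.

**Lemma 2.** *Let $H=(A,L,S)$ and $\tilde H=(\tilde A,\tilde L,\tilde S)$. Consider an $(H,\theta)$-explanation and an $(\tilde H,\tilde\theta)$-explanation at $(k,m)$ that assign the same record to some member of $S\cap\tilde S$. Let $C_b$ be the set of members of $S\cap\tilde S$ whose two records agree before block $b$. Call $b$ **quiet** if each member of $C_b$ also has the same entry for $b$ in both explanations.*

*Then every $C_b$ is nonempty, at most $\min\{n_H,n_{\tilde H}\}$ blocks are not quiet, and*
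$$\sum_{b\text{ quiet}}M_b\sum_{i\in C_b}\ \sum_{j\in J\setminus C_b}p_{ijb}\,\phi_{jb}\le2E_k.\tag{11}$$
*Here $J=(L\cup S)\cap(\tilde L\cup\tilde S)$ and*
$$\phi_{jb}=\begin{cases}d_k(\theta-\tilde\theta)^2/2&\text{if }j\in L\cap\tilde L,\\ a_b^2/2&\text{if }j\in S\cap\tilde S,\\ a_b^2/4&\text{otherwise.}\end{cases}$$

*Proof.* The follower with the common record lies in every $C_b$. The sets $C_b$ decrease, and each block that is not quiet removes a member. This proves the first two claims.

Let $b$ be quiet, $i\in C_b$, $j\in J\setminus C_b$ and $p_{ijb}>0$. The data $p_{ijb}$, $Q_{ijb}$ and $\hat v_{ijb}$ are common to the two explanations. We check that the two costs of this link sum to at least $\phi_{jb}$.

- If $j\in L\cap\tilde L$, this follows from (4) and the inequality $x^2+y^2\ge(x+y)^2/2$.
- If $j\in S\cap\tilde S$, the two records of $j$ before $b$ differ, since $j\notin C_b$. If $\hat v_{ijb}=\bot$, each cost is $a_b^2/4$. Otherwise $\hat v_{ijb}$ differs from at least one of the records, which costs $a_b^2/2$.
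- In the remaining case $j$ is a leader in one explanation and a follower in the other. If $\hat v_{ijb}=\bot$, the follower's cost is $a_b^2/4$. Otherwise the leader's cost is at least $a_b^2/4$.

Adding the two inequalities (E3) gives (11). ∎

For a fixed role assignment the cut contains about $\kappa$ links per window. This yields the sharp constant.

**Lemma 3.** *Fix $H=(A,L,S)$, a normal follower $i\in S$, and $0<\varepsilon\le1/4$. For all large $k$, every checkpoint $m\in[2^k,2^{k+1}]$ of session $k$, and all $\theta,\tilde\theta\in\Theta_i(H,k,m)$,*
$$d_k(\theta-\tilde\theta)\le2(1+\varepsilon)\delta(m).$$

*Proof.* Suppose that $d=d_k(\theta-\tilde\theta)>2(1+\varepsilon)\delta(m)$. Apply Lemma 2 with $\tilde H=H$. The third case in the definition of $\phi_{jb}$ does not occur. By (E2),
$$2E_k\ge\Big(\kappa-\frac{n_H^2}{\nu_k}\Big)\sum_{b\text{ quiet}}\frac{M_b}{2}\min\{d^2,a_b^2\}.\tag{12}$$
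Every block before $m$ has $a_b\ge2\delta(m)$. For large $k$, every block with $m_b\le m/2$ has $a_b\ge2\delta(m/2)\ge2(1+\varepsilon)\delta(m)$.

The session begins at window $2^{k-\nu_k}=o(m)$. By (5), the at most $n_H$ blocks that are not quiet have total length $o(m)$. So the quiet blocks cover $(1-o(1))m$ windows, and those with $m_b\le m/2$ cover at least $(1/2-o(1))m$. The right side of (12) is therefore at least
$$(1-o(1))\,2\kappa m\,\delta(m)^2\,\frac{1+(1+\varepsilon)^2}{2}\ \ge\ (1+\varepsilon-o(1))\,4\sigma^2\ln\ln m.$$
These estimates are uniform in $m$ and in the explanations. But $\ln\ln m=\ln k+O(1)$ and $2E_k=(1+o(1))4\sigma^2\ln k$. This is a contradiction for large $k$. ∎

A follower might never discover the true role assignment. The last lemma shows that even a false assignment cannot sustain a false reference.

**Lemma 4.** *On $\Omega_0$ the following holds. For every $H=(A,L,S)$, every normal follower $i\in S$ and every $\theta\ne x^*$, we have $\theta\notin\Theta_i(H,k,2^{k+1})$ for all large $k$.*

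*Proof.* Let $k$ be large and suppose that $\theta\in\Theta_i(H,k,2^{k+1})$. Apply Lemma 2 to the corresponding explanation and to the true explanation given by Lemma 1.

Let $b$ be quiet and let $m$ be one of its windows. By (3), some $i'\in C_b$ hears at least $F+1$ members of $\mathcal N\setminus C_b$ in window $m$. The set $\mathcal V_{i'}(m)$ belongs to $\mathcal P_{i'b}$ in both explanations. By (E1) for $H$, at most $F$ of its members lie in $A$. So every window of $b$ contains a link from $\mathcal N\setminus(A\cup C_b)$ into $C_b$.

The rounded frequencies of these links sum to at least $1-n^2/\nu_k$. By (E1), a sender with positive rounded frequency has label at most $n_H$, and hence lies in $J$. Thus, for large $k$,
$$\sum_{i'\in C_b}\ \sum_{j\in J\setminus C_b}p_{i'jb}\ge\frac12.$$

Once $\nu_k>2|\theta-x^*|$, we have $d_k(\theta-x^*)\ge|\theta-x^*|-1/\nu_k$. The amplitudes in session $k$ tend to zero uniformly as $k\to\infty$. Hence $\phi_{jb}\ge a_b^2/4$ in all three cases for large $k$, and (11) gives
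$$2E_k\ge\frac18\sum_{b\text{ quiet}}M_ba_b^2.$$
At least $\nu_k+1-n$ epochs of the session contain only quiet blocks. Each such epoch $e\ge k/2$ contributes to the sum at least
$$2^e\cdot4\delta(2^{e+1})^2=\frac{4\sigma^2}{\kappa}\ln\ln2^{e+1}\ge\frac{2\sigma^2}{\kappa}\ln k.$$
So $2E_k\ge(\nu_k+1-n)\sigma^2\ln k/(4\kappa)$. This is impossible for large $k$, because $\nu_k\to\infty$ and $E_k=O(\ln k)$. ∎

We can now prove the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, and let all normal followers apply Algorithm 1. With probability one over the signs and the noise, the following holds for all initial states, all behaviors of the misbehaving agents, and all $i\in S_f^{\mathcal N}$:*
$$\limsup_{t\to\infty}\frac{|z_i[t]-x^*|}{\rho(t)}\le1,\qquad\limsup_{t\to\infty}\frac{|x_i[t]-x^*|}{\rho(t)}\le3,$$
*where $\rho(t)=\sigma\sqrt{2(T+1)\ln\ln t/((r-F)t)}$. In particular, the states of all normal followers converge to $x^*$.*

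*Proof.* Work on $\Omega_0$ and fix $i\in S_f^{\mathcal N}$.

We first show that the chosen candidate settles. By Lemma 1, for a sufficiently large $h^*$ the set $K_i(H^*,h^*,m)$ contains $x^*$ for every $m$. A set of the form (6) that becomes empty stays empty. So the position of the chosen candidate in the list is nondecreasing and bounded. From some block onward, the follower always chooses the same candidate $(H,h)$.

Write $K(m)=K_i(H,h,m)$. These sets are nested, compact and nonempty, so their intersection is nonempty. By Lemma 4, it contains no point other than $x^*$. Consequently
$$x^*\in K(m)\ \text{ for every } m,\qquad\operatorname{diam}K(m)\to0.\tag{13}$$

Next we bound the diameter. Fix $0<\varepsilon\le1/4$. Choose $k_1\ge h$ such that $\nu_{k_1}\ge6$ and Lemma 3 applies to all $k\ge k_1$. Let $m\in[2^k,2^{k+1})$ be the first window of a block, so late that $k\ge k_1$ and $\operatorname{diam}K(m)\le3\delta_{k_1}$. Put $\xi=\max K(m)-\min K(m)$.

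We claim that $\xi\le3\delta_q$ for $q=k_1,\dots,k$. This holds for $q=k_1$. Whenever it holds for $q$, we have $\xi\le\nu_q\delta_q/2$. Then $\operatorname{dist}(\xi,\nu_q\delta_q\mathbb Z)=\xi$, and hence
$$\xi\le d_q(\xi)+\delta_q/\nu_q.\tag{14}$$
If $q<k$, both endpoints of $K(m)$ lie in $\Theta_i(H,q,2^{q+1})$. Lemma 3 and (14) then give
$$\xi\le\Big(\frac52+\frac{\sqrt2}{6}\Big)\delta_{q+1}\le3\delta_{q+1}.$$
The claim follows by induction.

The number $m$ is a checkpoint of session $k$. This includes the case $m=2^k$, since the session contains epoch $k-1$. Lemma 3 at this checkpoint and (14) with $q=k$ give
$$\xi\le\big(2+2\varepsilon+\sqrt2/\nu_k\big)\delta(m).$$
By (13), $|z_i[t]-x^*|\le\xi/2$ throughout the block. The block has length $o(m)$, so $\delta(m)/\rho(t)\to1$ uniformly over its times $t$. Since $\varepsilon$ is arbitrary, the first bound follows. By (7), $|x_i[t]-z_i[t]|=2\delta(m)$, which gives the second. ∎

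**Remark 3.** Theorem 1 extends the convergence conclusion of [1, Theorem 1] to noisy links. It needs no extra robustness and no messages other than the states. It does require a different algorithm, with growing memory, public signs and a known noise level. Unlike SW-MSR, Algorithm 1 need not keep the states in the convex hull of the initial values and the reference.

Theorem 1 is an achievability result. Algorithm 1 searches over all explanations, and the analysis begins only when the very slow sequence $\nu_k$ exceeds $n$. The Appendix gives an implementable algorithm with a larger constant, which also recovers fast convergence in the noiseless case.

## V. Adversarial Implications

The event $\Omega_0$ does not depend on what the misbehaving agents do. Theorem 1 therefore holds even if they know the graph sequence, the sign table and all future noise. We now show that the bound for estimates is already attained against adversaries who merely send a constant.

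**Theorem 2.** *Let $F,T\ge0$, $r\ge2F+1$, $n\ge r+1$ and $\sigma>0$. There are a network of $n$ agents satisfying Assumption 3 and a behavior of its misbehaving agents with the following property. Let the noise be independent and Gaussian with mean zero and variance $\sigma^2$, and let the normal leaders hold $x^*$ at all times. Let $Z[t]$ be any measurable, possibly randomized, function of the values that one follower has received before time $t$. Then, for Lebesgue-almost every $x^*$,*
$$\limsup_{t\to\infty}\frac{|Z[t]-x^*|}{\rho(t)}\ge1\quad\text{almost surely.}$$
*This remains true if the follower knows the graph sequence, $\mathcal L$ and $\mathcal A$.*

*Proof.* Take $r$ leaders. Every follower hears all of them at the first step of each window, and there are no other edges. Let $F$ of the leaders misbehave by always sending $0$. Assumption 3 holds. Before window $m$, the only information that a follower has about $x^*$ is $\kappa m$ independent Gaussian samples with mean $x^*$ and variance $\sigma^2$.

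The rest is a Bayesian version of the classical lower bound in the law of the iterated logarithm. Draw $x^*$ from the standard normal distribution. Let $\mathcal F_m$ be generated by these samples and the algorithm's randomness. Given $\mathcal F_m$, the reference is Gaussian with some mean $Y_m$ and with variance
$$V_m=\frac1{1+\kappa m/\sigma^2}.$$

Fix $0<\varepsilon<1$ and an integer $q\ge2$ with $(1-\varepsilon)^2<1-1/q$. Put $m_k=q^k$ and $Z_k=Z[m_k(T+1)]$. Then $Z_k$ is $\mathcal F_{m_k}$-measurable, and $\delta(m_k)^2=(2+o(1))V_{m_k}\ln k$.

Given $\mathcal F_{m_k}$, the increment $Y_{m_{k+1}}-Y_{m_k}$ is centered Gaussian with variance $V_{m_k}-V_{m_{k+1}}=(1-1/q+o(1))V_{m_k}$. By considering increments directed away from $Z_k$, we obtain
$$\mathbb P\big(|Y_{m_{k+1}}-Z_k|\ge(1-\varepsilon)\delta(m_k)\ \big|\ \mathcal F_{m_k}\big)\ge k^{-(1-\varepsilon)^2/(1-1/q)+o(1)}.$$
The right side is deterministic and is not summable. By (P4), these events occur infinitely often almost surely.

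On the other hand, $\mathbb P\big(|x^*-Y_{m_{k+1}}|>2\delta(m_{k+1})\big)=k^{-4+o(1)}$, which is summable. Since $\delta(m_{k+1})/\delta(m_k)\to q^{-1/2}$, almost surely
$$\limsup_{k\to\infty}\frac{|Z_k-x^*|}{\delta(m_k)}\ge1-\varepsilon-\frac2{\sqrt q}.$$
Let $q\to\infty$, and then let $\varepsilon\to0$ along a sequence. Since $\rho(m_k(T+1))/\delta(m_k)\to1$, the conclusion holds almost surely under the joint law of the reference and the noise. By Fubini's theorem, it holds for almost every fixed $x^*$. ∎

Theorems 1 and 2 together measure the asymptotic damage that adversaries can cause. Over the class described by Assumptions 1–3, the best almost sure guarantee on $\limsup_t|z_i[t]-x^*|\sqrt{t/\ln\ln t}$ is exactly
$$\sigma\sqrt{\frac{2(T+1)}{r-F}}.$$
Compared with the case $F=0$, Byzantine agents multiply this constant by $\sqrt{r/(r-F)}$, which is less than $\sqrt2$. In this worst-case sense, no strategy is more harmful than withholding information.

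**Remark 4.** Theorem 2 applies to states as well as estimates, so the state bound in Theorem 1 is within a factor of three of the optimum. The factor arises because the state must also carry the message. If a follower may transmit the signal (7) while holding its state at $z_i[t]$, then its state attains the optimal constant.

## VI. Example

The first simulation in [1] uses five consecutive leaders, $F=2$ and $T=12$. The union of its graphs over $T+1$ steps is the circulant digraph in which each agent sends to the next seven agents. For any $n\ge9$, this digraph is strongly $5$-robust with respect to the leaders. To see this, number the agents starting from the leaders. The first member of any nonempty set $C$ of followers then has its five predecessors outside $C$.

With at most two misbehaving agents, and under Assumptions 1 and 2, Theorem 1 applies with
$$\rho(t)=\sigma\sqrt{\frac{26\ln\ln t}{3t}}.$$
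The last follower is $\lceil(n-5)/7\rceil$ noisy hops from the leaders. Its estimate nevertheless meets the asymptotic bound that is optimal for an agent reading three trusted leaders directly, once every 13 steps, in Gaussian noise.

## VII. Conclusion

Under Assumptions 1–3, the robustness that suffices for resilient leader-follower consensus over perfect links also suffices over noisy links. The optimal worst-case almost sure estimation error is asymptotically $\rho(t)$, whatever the size of the network, and the states can be kept within $(3+o(1))\rho(t)$ of the reference. The exact constant for the states lies between $1$ and $3$ and remains open. It is also open whether an efficient algorithm can achieve a constant independent of the network, and whether such a constant is possible when the graph may depend on the states.

## Appendix: A Finite-Time Bound

The following deterministic algorithm averages each link before filtering. It needs a bound $\bar n\ge n$, but neither $\sigma$ nor a sign table. Its threshold of $F+1$ values is that of certified propagation [9]. Propagating extreme values for a number of rounds proportional to the network size is familiar from amortized averaging [22].

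---

**Algorithm 2** (follower $i$)

Fix positive integers $B_1\le B_2\le\cdots$. *Cycle* $c$ consists of $2\bar n$ *stages* of $B_c$ windows each. The state is held constant during a stage and updated at its end as follows.

1. *Retain* each agent $j$ that was heard in at least $B_c/\bar n^2$ windows of the stage. Let $\bar y_{ij}$ be the average of the last values received from $j$ in those windows.
2. For each window $m$ of the stage, list the numbers $\bar y_{ij}$ for the retained $j\in\mathcal V_i(m)$. Discard lists with at most $F$ members.
3. In the first $\bar n$ stages of the cycle, take the $(F+1)$-th smallest member of each list. Move to the minimum of these numbers and the current state.
4. In the last $\bar n$ stages, take the $(F+1)$-th largest member of each list. Move to the maximum of these numbers and the current state.

---

**Theorem 3.** *Let Assumption 3 hold, and let all normal followers apply Algorithm 2. Suppose that the normal leaders hold $x^*$ throughout cycles $c$ and $c+1$. Let the noise variables be independent, with $\mathbb E\exp(\lambda w_{ij}[t])\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$, where $\sigma\ge0$. For $0<\beta<1$, with probability at least $1-\beta$,*
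$$|x_i[t]-x^*|\le4\sigma\bar n^2\sqrt{\frac{2\ln(8\bar n^3/\beta)}{B_c}}$$
*for all $i\in S_f^{\mathcal N}$, all times $t$ of cycle $c+1$, and all behaviors of the misbehaving agents.*

*Proof.* Let $\eta$ be the largest absolute value of the averaged noise on a retained link from a normal agent to a normal follower in these two cycles. There are at most $4\bar n^3$ such averages, and each has at least $B_c/\bar n^2$ terms. By the Chernoff bound and a union bound, with probability at least $1-\beta$,
$$\eta\le\sigma\bar n\sqrt{2\ln(8\bar n^3/\beta)/B_c}.$$
It therefore suffices to bound the error by $4\bar n\eta$.

By (2), any $F+1$ members of a list include one that comes from a normal agent. Hence in one stage the smallest normal state falls by at most $\eta$, and the largest rises by at most $\eta$.

Each stage contains a window in which all links into normal followers are retained. Indeed, there are fewer than $\bar n^2$ links, and each link that is not retained appears in fewer than $B_c/\bar n^2$ windows.

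For $0\le s\le\bar n$, let $C_s$ be the set of normal followers whose state exceeds $x^*+s\eta$ after $s$ stages of cycle $c$. States do not rise in these stages, so $C_{s+1}\subseteq C_s$ for $s<\bar n$. If $C_s$ is nonempty, apply (3) in a window of stage $s+1$ in which all links are retained. Some $i\in C_s$ then has a list with $F+1$ members that are at most $x^*+(s+1)\eta$. Thus $i\notin C_{s+1}$. It follows that $C_{\bar n}$ is empty.

The symmetric argument applies to the last $\bar n$ stages. At the end of cycle $c$, all normal states therefore lie in $[x^*-\bar n\eta,\ x^*+2\bar n\eta]$. The $2\bar n$ stages of the next cycle increase the error by at most $2\bar n\eta$. ∎

With $B_c=2^c$, every time $t$ of cycle $c+1$ satisfies $t\le8\bar n(T+1)B_c$. The bound of Theorem 3 then gives
$$|x_i[t]-x^*|\le16\,\sigma\,\bar n^{5/2}\sqrt{\frac{(T+1)\ln(8\bar n^3/\beta)}{t}}.$$
For an eventually constant reference, taking $\beta=c^{-2}$ and applying the Borel–Cantelli lemma yields the optimal almost sure order $\sqrt{\ln\ln t/t}$, now with a constant that depends on $\bar n$. Without noise one may take $B_c=1$. The followers then equal the reference exactly, from at most $4\bar n(T+1)$ steps after each change in the leaders' state until the next change.
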